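# Side-constrained minimum sum-of-squares clustering: linearizable norms after a Gaussian projection

Claude

*Autonomous unpublished manuscript*

**Abstract** Liberti and Manca proposed to solve side-constrained k-means instances by projecting the data at random and replacing the Euclidean norm with $\ell_1$ or $\ell_\infty$, so that the distance constraints become linear. Their guarantee for the change of norm is a factor equal to the dimension. We show that, for a Gaussian projection and arbitrary side constraints on the assignment variables, the projection removes most of this loss with high probability. With $\ell_1$ and $O_\varepsilon(\log k)$ dimensions, the approximation ratio is at most $\kappa^2+\varepsilon$, where $\kappa$ is a universal constant with $4/3\le\kappa^2\le3/2$. The factor $\kappa^2$ persists however large the projected dimension. With $\ell_\infty$ and $d\gg\ln k$ dimensions, the ratio is at most $(2+o(1))\ln d/\ln(d/\ln k)$, and this is tight as $k\to\infty$. The exact value of $\kappa$ is left open.

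**Keywords** MINLP, k-means, random projections, side constraints, Lipschitz extension.

## 1 Introduction

In centre-based clustering, the choice of norm decides both what a good cluster is and which solvers can look for one. The usual choice gives the following problem.

> Side-constrained Minimum Sum-of-Squares Clustering (MSSC). Given a list $P$ of $n$ points of $\mathbb R^m$ and a nonempty family $\mathcal F$ of partitions of $P$ into at most $k$ clusters, find $\mathcal C\in\mathcal F$ minimizing
> $$f(\mathcal C)=\sum_{C\in\mathcal C}\ \min_{y\in\mathbb R^m}\sum_{p\in C}\|p-y\|_2^2 .$$

The family $\mathcal F$ may encode must-link, cannot-link, cardinality or any other constraints on the assignment of points to clusters. We do not treat constraints on the centres.

Liberti and Manca [9] combine two approximations of this problem. They multiply the data by a random $d\times m$ matrix $T$, and they replace $\ell_2$ with one of the "linearizable" norms $\ell_1$ and $\ell_\infty$, leaving the centres free. Each step is analysed separately, and the second is charged a factor equal to the dimension [9, Sect. 4.1.3].

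We ask what the two steps cost *together*. There is reason to expect a small loss, since a Gaussian matrix embeds $\ell_2$ almost isometrically in $\ell_1$ [5]. The difficulty lies in the centres: the best $\ell_1$ centre of a projected cluster need not correspond to any point of Euclidean space, and it can make the cluster look cheaper than it is.

For Gaussian $T$, we prove that the following hold with high probability.

- With $\ell_1$ and $d=O(\varepsilon^{-3}\log(k/\varepsilon))$, the projected formulation approximates the side-constrained MSSC within $\kappa^2+\varepsilon\le 3/2+\varepsilon$ (Thm. 3.7 and 5.2). The constant $\kappa^2$ is best possible. Seven points in the plane, without side constraints, already force $4/3$ (Prop. 5.3).
- The $\ell_1$ variant with a linear objective, used as a heuristic in [9], approximates side-constrained Euclidean k-*median* within $\kappa+\varepsilon<1.225+\varepsilon$, for $d=O(\varepsilon^{-4}\log(k/\varepsilon))$ (Thm. 5.2).
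- With $\ell_\infty$, and $k$ and $d/\ln k$ tending to infinity, the worst-case MSSC ratio is $(2+o(1))\ln d/\ln(d/\ln k)$ (Thm. 5.5). For $d=(\ln k)^c$ with $c>1$, it tends to $2c/(c-1)$.

Sect. 2 fixes notation and discusses earlier work. Sect. 3 defines and bounds $\kappa$, and contains the main new argument. Sect. 4 passes from small samples to all clusterings. Sect. 5 derives the guarantees and the matching instances.

## 2 Preliminary notions

### 2.1 The projected formulations

Throughout, $T$ has independent $\mathsf N(0,1)$ entries and is drawn after $P$ and $\mathcal F$ are fixed. Let $N$ be a norm on $\mathbb R^d$ and let $z\in\{1,2\}$. We study the formulation

$$\left.\begin{array}{rl}\min\limits_{\chi\ge0,\,x,\,c}&\sum\limits_{i\le n}\sum\limits_{j\le k}\chi_{ij}^z\\ \forall i\le n,\ j\le k& N(Tp_i-c_j)\le\chi_{ij}+U(1-x_{ij})\\ \forall j\le k& c_j\in\mathbb R^d\\ & x\in\{0,1\}^{nk}\text{ encodes a member of }\mathcal F,\end{array}\right\}\tag{1}$$

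where $U$ is a sufficiently large constant. Up to variable bounds, these are the projected versions of [9, Eq. (15), (16), (18)].

For a list $C$ of points, possibly with repetitions, let

$$\mathsf{cost}(C)=\min_{y\in\mathbb R^m}\sum_{p\in C}\|p-y\|_2^z,\qquad \mathsf{cost}_N(C)=\min_{c\in\mathbb R^d}\sum_{p\in C}N(Tp-c)^z .$$

A *clustering* is a partition of $P$ into at most $k$ clusters. We write $f(\mathcal C)$ and $f_N(\mathcal C)$ for the sums of the two costs over the clusters. Thus $f$ is the MSSC objective if $z=2$ and the k-median objective if $z=1$, while Eq. (1) minimizes $f_N$ over $\mathcal F$. We fix a minimizer $\mathcal C^*$ of $f$ over $\mathcal F$. As in [9], a solution of Eq. (1) is judged by the Euclidean cost of its clustering.

By Minkowski's inequality, moving each $p$ to a point $\tilde p$ changes $f(\mathcal C)^{1/z}$ and $f_N(\mathcal C)^{1/z}$ by at most

$$\Big(\sum_p\|p-\tilde p\|_2^z\Big)^{1/z}\quad\text{and}\quad\Big(\sum_pN(Tp-T\tilde p)^z\Big)^{1/z},\tag{2}$$

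respectively.

### 2.2 Random projections and clustering

For $N=\ell_2$, Boutsidis et al. [2] obtained ratio $2+\varepsilon$ with $O(k/\varepsilon^2)$ dimensions, and Cohen et al. [3] obtained $9+\varepsilon$ with $O(\varepsilon^{-2}\log k)$. Makarychev, Makarychev and Razenshteyn [10] showed that $O(\varepsilon^{-2}\log(k/\varepsilon))$ dimensions preserve the cost of every clustering within $1\pm\varepsilon$. They handle centres by a robust form of Kirszbraun's extension theorem, which is specific to Euclidean spaces.

The closest work on changing the norm is by Gravin and Jia [6]. After a random rotation of a space of dimension $\Omega(\log k)$, a $\beta$-approximate $\ell_1$ k-median solution with optimally placed centres is an $O(\beta)$-approximation for $\ell_2$. Their setting differs from ours: they have no dimension reduction or side constraints, and they evaluate the returned centres rather than the partition. Their comparison of cluster costs goes through pairwise distances.

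Pairwise distances alone give a factor 2 for the MSSC in any normed space, by the triangle inequality. They give nothing better, even in $\ell_1$. The points $e_1/2,\dots,e_n/2\in\ell_1^n$ are isometric to a regular Euclidean simplex of unit side, but their squared distances to the origin sum to $n/4$, whereas the simplex costs $(n-1)/2$. A bound below 2 must therefore use more about $T$ than its distortion on $P$.

### 2.3 Gaussian tools

We use two standard facts. If $\Psi$ is an $L$-Lipschitz function of a standard Gaussian vector, then each of the events $\Psi>\mathbb E\Psi+t$ and $\Psi<\mathbb E\Psi-t$ has probability at most $e^{-t^2/(2L^2)}$ [1, Thm. 5.6]. If $X,Y$ are jointly Gaussian standard variables with correlation $\rho\in(-1,1)$, then Plackett's formula [12] gives

$$\frac{\partial}{\partial\rho}\mathsf{Prob}(X>a,\,Y>a)=\frac{e^{-a^2/(1+\rho)}}{2\pi\sqrt{1-\rho^2}}.\tag{3}$$

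## 3 Free centres in $L_1$

Let $g\sim\mathsf N(0,I_m)$. When $d\to\infty$, the projection of $x$ becomes the random variable $\langle g,x\rangle$, and a free centre becomes an arbitrary integrable function $\varphi(g)$. Their normalized distance is

$$F(x)=\sqrt{\pi/2}\ \mathbb E\,|\langle g,x\rangle-\varphi(g)|.$$

The triangle inequality gives $\|x-x'\|_2\le F(x)+F(x')$.

Let $\kappa_m$ be the least constant such that, for every $\varphi$, some $y\in\mathbb R^m$ satisfies

$$\forall x\in\mathbb R^m\qquad\|x-y\|_2\le\kappa_mF(x).\tag{4}$$

Let $\kappa=\sup_m\kappa_m$. Thus every free centre can be replaced by a Euclidean one while stretching no distance by more than $\kappa$.

### 3.1 Balanced configurations

**Lemma 3.1** *Let $\alpha>0$ and $\kappa_m>1/\alpha$. Then there are a function $\varphi$, at most $m+1$ points $x_i=r_iu_i$ with $r_i>0$ and $\|u_i\|_2=1$, and positive weights $w_i$ summing to 1, such that*

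$$\sum_iw_iu_i=0,\qquad\sum_iw_ir_i=1,\qquad\forall i\quad F(x_i)<\alpha r_i.\tag{5}$$

*Proof* For some $\varphi$, the closed balls with centres $x$ and radii $F(x)/\alpha$ have no common point. By compactness the same holds for finitely many centres $x_i$. The convex function $\max_i(\alpha\|x_i-y\|_2-F(x_i))$ then has a positive minimum. We may assume that it is attained at $y=0$, by translating the points and subtracting a linear form from $\varphi$.

Keep only the indices attaining the maximum at 0. They satisfy $F(x_i)<\alpha r_i$, and optimality puts 0 in the convex hull of their $u_i$. Apply Carathéodory's theorem, then scale the points and $\varphi$ by a common factor. □

The upper bound in the next result is the classical computation behind the Jung and expansion constants of Euclidean space [7].

**Proposition 3.2** *We have $\kappa_m^2\le2m/(m+1)$ and $\kappa_2^2=4/3$.*

*Proof* Suppose that Eq. (5) holds with $\ell$ points, so $2\le\ell\le m+1$. Let $\mu_i$ be probability weights proportional to $w_i/r_i$, and let $V=\sum_i\mu_ir_i^2$. Since $\sum_i\mu_ix_i=0$,

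$$V=\sum_{i<j}\mu_i\mu_j\|x_i-x_j\|_2^2<\alpha^2\sum_{i<j}\mu_i\mu_j(r_i+r_j)^2=\alpha^2\Big(V+\big(\textstyle\sum_i\mu_ir_i\big)^2-2\sum_i\mu_i^2r_i^2\Big).$$

By Cauchy–Schwarz, the last expression is at most $\alpha^2(2-2/\ell)V$. Hence $\alpha^{-2}<2m/(m+1)$, which proves the upper bound.

Now let $x_1,x_2,x_3$ form an equilateral triangle of unit side, and let $\varphi(g)$ be the median of the three numbers $\langle g,x_i\rangle$. The median lies between any two of them, so $F(x_i)+F(x_j)=1$ for $i\ne j$. Thus $F(x_i)=1/2$, while the smallest enclosing disc has radius $1/\sqrt3$. □

### 3.2 Estimates for a pair of points

For the rest of Sect. 3 we set

$$\alpha=\sqrt{2/3},\qquad\gamma=1-\alpha=0.18350\ldots,\qquad\sigma=\sqrt{2/(3\pi)}=0.46065\ldots,$$

and note that $\sigma\pi/8<0.181<\gamma$. We also define

$$J(H)=\int_0^1e^{-v^2/(4H^2)}\,dv,\qquad B(s)=(s^{-2}-1)\arcsin s .$$

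Consider two points $x,x'$ with norms $r,r'>0$, making an angle $2\theta>0$. We describe the pair by

$$s=\sin\theta,\qquad A=\frac{r+r'}2,\qquad H=\frac{rr'}{A}\le A.$$

**Lemma 3.3** *If $s\le\alpha$, then for every $t\in\mathbb R$ the probability that exactly one of $\langle g,x\rangle$, $\langle g,x'\rangle$ exceeds $t$ is at least $\frac{2\theta}\pi e^{-3t^2/(4H^2)}$.*

*Proof* Let $X=\langle g,x\rangle/r$ and $Y=\langle g,x'\rangle/r'$. The centred Gaussians $Z_\pm=(X\pm Y)/2$ are independent. Put $a=t/H$ and $b=(t/r-t/r')/2$. Up to a null set, the event in question is $(X-t/r)(Y-t/r')<0$, that is, $|Z_+-a|<|Z_--b|$.

Since $|Z_--b|$ stochastically dominates $|Z_-|$, the probability is smallest for $b=0$. It is then the probability that exactly one of $X,Y$ exceeds $a$. Integrating Eq. (3) with $\rho=\cos2\psi$, and applying Jensen's inequality, we find that this equals

$$\frac2\pi\int_0^\theta e^{-a^2/(2\cos^2\psi)}\,d\psi\ \ge\ \frac{2\theta}\pi\exp\Big(-a^2\,\frac{\tan\theta}{2\theta}\Big).$$

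Finally, $\tan\theta/(2\theta)\le\sqrt2/(2\arcsin\alpha)<3/4$, because $\arcsin\alpha=0.95531\ldots$ □

**Lemma 3.4** *If $H\ge1$ then $J(H)\ge\frac{11}{12}$. If $0<H\le1$ then $J(H)\ge\frac78H(2-H)$.*

*Proof* From $e^{-x}\ge1-x$ we get $J(H)\ge1-1/(12H^2)$, which gives the first claim. If $H=1-v$ with $0\le v\le1/2$, then $H^{-2}\le1+2v+8v^2$, so

$$J(H)-\tfrac78(1-v^2)\ge(1-4v+5v^2)/24>0.$$

If $H\le1/2$, the tail bound $\int_a^\infty e^{-v^2}dv\le e^{-a^2}/(2a)$ gives

$$J(H)=2H\int_0^{1/(2H)}e^{-v^2}dv\ge H(\sqrt\pi-2H/e)\ge\tfrac78H(2-H).\qquad\square$$

**Lemma 3.5** *Let $0<s\le\alpha$ and $\xi=\alpha-s$. Then*

$$\text{(i)}\quad\sigma\Big(\frac78B(s)-\frac\pi8\Big)\ge\xi,\qquad\qquad\text{(ii)}\quad\sigma\Big(\frac{11}{12}B(s)-\frac\pi8\Big)\ge\xi+\frac{\xi^2}{4\gamma}.$$

*Proof* The coefficients in $\arcsin s=\sum_{j\ge0}a_js^{2j+1}$ decrease. Hence $(1/s-B(s))/s=\sum_j(a_j-a_{j+1})s^{2j}$ increases with $s$. Its value at $\alpha$ is $0.9149\ldots<11/12$, so $B(s)\ge1/s-11s/12$. Expanding $1/s=\sum_j\xi^j/\alpha^{j+1}$ gives

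$$B(s)\ge0.476+2.41\xi+1.83\xi^2+2.25\xi^3+2.75\xi^4 .$$

Since $7\sigma/8>0.403$, the left side of (i) exceeds the right side by at least $0.01-0.03\xi+0.73\xi^2>0$.

Since $11\sigma/12>0.422$ and $1/(4\gamma)<1.363$, the corresponding difference in (ii) is at least

$$0.0198-0.591\xi^2+0.949\xi^3+1.16\xi^4 .$$

From $(\xi-\frac14)^2(\xi+\frac18)\ge0$ we have $\xi^3\ge\frac38\xi^2-\frac1{128}$. From $(\xi^2-0.102)^2\ge0$ we have $\xi^4\ge0.204\xi^2-0.0105$. The difference is therefore at least $0.0002+0.001\xi^2$. □

These estimates combine into an inequality whose error term is a product of a function of $r$ and the same function of $r'$.

**Lemma 3.6** *If $D=\|x-x'\|_2<\alpha(r+r')$, then $s<\alpha$ and*

$$\frac D2+\sigma\Big(B(s)J(H)-\frac\pi8\Big)\ \ge\ \alpha A-\gamma(r-1)(r'-1).\tag{6}$$

*Proof* By the law of cosines,

$$(D/2)^2=A^2-AH(1-s^2)=\big(A-(1-s)H\big)^2+H(1-s)^2(A-H).$$

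So $D/2\ge A-(1-s)H$. With $\xi=\alpha-s$, this gives

$$0<\alpha A-D/2\le\xi H-\gamma(A-H).\tag{7}$$

In particular $\xi>0$. We also have $(r-1)(r'-1)=(1-H)^2-(2-H)(A-H)$. By Eq. (7), the right side of Eq. (6) minus its left side is at most

$$\Delta=\xi H+\gamma(1-H)(A-H)-\gamma(1-H)^2-\sigma\big(B(s)J(H)-\pi/8\big).$$

Suppose $H\ge1$. The second term is nonpositive, and $\xi H-\gamma(H-1)^2\le\xi+\xi^2/(4\gamma)$. Lemmata 3.4 and 3.5(ii) give $\Delta\le0$.

Suppose $H<1$, and put $\tau=H(2-H)=1-(1-H)^2$. Eq. (7) gives $\gamma(A-H)\le\xi H$. By Lemmata 3.4 and 3.5(i),

$$\Delta\le\tau\Big[\xi-\sigma\Big(\frac78B(s)-\frac\pi8\Big)\Big]+(1-\tau)\Big[\frac{\sigma\pi}8-\gamma\Big]\le0.\qquad\square$$

### 3.3 A dimension-free bound

We write distances as measures of sets of hyperplanes, and treat two kinds of hyperplane differently. For those far from the origin we use the triangle inequality along a fractional matching, in the spirit of the comparison between stars and matchings in [4]. For those near the origin we use a quadratic inequality, which is stronger when the hyperplane splits nearly orthogonal points evenly.

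**Theorem 3.7** *We have $4/3\le\kappa^2\le3/2$.*

*Proof* The lower bound is in Prop. 3.2. Suppose that $\kappa_m>1/\alpha$ for some $m$, and take a configuration satisfying Eq. (5). Define

$$\rho_{ij}=\langle u_i,u_j\rangle,\qquad\nu_{ij}=w_iw_j(1-\rho_{ij}),\qquad D_{ij}=\|x_i-x_j\|_2.$$

Since $\sum_jw_ju_j=0$, the array $\nu$ is a probability distribution on ordered pairs with both marginals equal to $w$.

For $g\in\mathbb R^m$ and $t\in\mathbb R$, let $I_i$ be the indicator that exactly one of $\langle g,x_i\rangle$, $\varphi(g)$ exceeds $t$. Then $I_{ij}=|I_i-I_j|$ indicates that exactly one of $\langle g,x_i\rangle$, $\langle g,x_j\rangle$ exceeds $t$. With $W=\sum_iw_iI_i$, we have

$$\sum_iw_iF(x_i)=\sqrt{\frac\pi2}\int_{\mathbb R}\mathbb EW\,dt,\qquad D_{ij}=\sqrt{\frac\pi2}\int_{\mathbb R}\mathbb EI_{ij}\,dt .$$

From $I_{ij}\le I_i+I_j$, and from $2(W-\frac14)^2\ge0$, we obtain the pointwise bounds

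$$W\ge\frac12\sum_{i,j}\nu_{ij}I_{ij},\qquad\qquad W\ge2W(1-W)-\frac18=\sum_{i,j}w_iw_jI_{ij}-\frac18 .$$

Use the second bound for $|t|\le1/\sqrt3$ and the first elsewhere. This gives

$$\sum_iw_iF(x_i)\ge\sum_{i,j}\nu_{ij}\frac{D_{ij}}2+\sqrt{\frac\pi2}\int_{-1/\sqrt3}^{1/\sqrt3}\Big(\sum_{i,j}w_iw_j\frac{1+\rho_{ij}}2\,\mathbb EI_{ij}-\frac18\Big)dt.\tag{8}$$

Pairs with $u_i=u_j$ have $\nu_{ij}=0$ and contribute nonnegative terms, so we discard them. Every other pair has $D_{ij}\le F(x_i)+F(x_j)<\alpha(r_i+r_j)$, so Lemmata 3.6 and 3.3 apply to it. In the notation of Sect. 3.2, we have $1-\rho_{ij}=2s_{ij}^2$, whence

$$w_iw_j(1+\rho_{ij})/2=\nu_{ij}(s_{ij}^{-2}-1)/2.$$

Insert Lemma 3.3 in Eq. (8), substitute $t=v/\sqrt3$, and apply Lemma 3.6:

$$\begin{aligned}\sum_iw_iF(x_i)&\ge\sum_{i,j}\nu_{ij}\Big[\frac{D_{ij}}2+\sigma\Big(B(s_{ij})J(H_{ij})-\frac\pi8\Big)\Big]\\&\ge\alpha\sum_{i,j}\nu_{ij}\frac{r_i+r_j}2-\gamma\sum_{i,j}\nu_{ij}(r_i-1)(r_j-1)\\&=\alpha+\gamma\Big\|\sum_iw_i(r_i-1)u_i\Big\|_2^2 .\end{aligned}$$

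The last step uses $\sum_iw_i(r_i-1)=0$. But Eq. (5) gives $\sum_iw_iF(x_i)<\alpha$, a contradiction. □

## 4 From small samples to all clusterings

The solver chooses its clustering after seeing $T$, so we need a lower bound on $f_N$ for all clusterings at once. The argument below adapts known ideas. We move some points to optimal centres as in [3], weight the others by their cost as in sensitivity sampling [8], and make distorted configurations rare at every point as in [10]. Where [10] uses pairs, we use lists of $s$ points, since pairs cannot give a constant below 2.

From now on $s\ge2$ is an integer. Let $\lambda=1-1/s$ if $z=2$, and $\lambda=1-2/\sqrt s$ if $z=1$.

**Lemma 4.1** *If $X=(x_1,\dots,x_s)$ consists of independent uniform samples from a list $C$, then $\mathbb E\,\mathsf{cost}(X)/s\ge\lambda\,\mathsf{cost}(C)/|C|$.*

*Proof* For $z=2$ this is the formula for the expected sample variance. For $z=1$, assume that 0 is an optimal centre of $C$. By optimality, there are vectors $u(p)$ of norm at most 1 with $\langle u(p),p\rangle=\|p\|_2$ and $\sum_{p\in C}u(p)=0$. Let $\bar u$ be the average of the $u(x_i)$. For every $y$,

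$$(1+\|\bar u\|_2)\sum_i\|x_i-y\|_2\ge\sum_i\langle u(x_i)-\bar u,\,x_i-y\rangle\ge(1-\|\bar u\|_2)\sum_i\|x_i\|_2 .$$

Hence $\mathsf{cost}(X)\ge(1-2\|\bar u\|_2)\sum_i\|x_i\|_2$. Conditionally on any one sample, $\mathbb E\|\bar u\|_2^2\le1/s$. The claim follows. □

**Proposition 4.2** *Let $a,b,\delta>0$ and $0<\varepsilon\le\min(\lambda,1/4)$, and put $\Lambda=2k/\varepsilon^z$. Assume that:*

*(H1) every list $X$ of $s$ points of $\mathbb R^m$ satisfies $\mathsf{Prob}\big(\mathsf{cost}_N(X)<a\,\mathsf{cost}(X)\big)\le\delta\varepsilon\Lambda^{-s}$;*

*(H2) every unit vector $v$ satisfies $\mathbb E\,(N(Tv)^z-b^z)_+\le\delta(\varepsilon b)^z$.*

*Then, with probability at least $1-2\delta$, every clustering $\mathcal C$ satisfies*

$$f_N(\mathcal C)^{1/z}\ge\Big[\big(a(\lambda-\varepsilon)\big)^{1/z}(1-2\varepsilon)-3\varepsilon b\Big]f(\mathcal C)^{1/z}.$$

*Proof* Fix optimal centres $y_1,\dots,y_k$ for the problem without side constraints. Let $y(p)$ be a centre nearest to $p$, let $e(p)=\|p-y(p)\|_2^z$, and let $E=\sum_pe(p)$. Then $E\le f(\mathcal C)$ for every $\mathcal C$. On the disjoint union of $P$ and the centres, define a measure $\omega$ by $\omega(y_j)=1/(2k)$ and $\omega(p)=e(p)/(2E)$, with $0/0=0$. Its total mass is at most 1.

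Call a list $X$ of $s$ points *bad* if $\mathsf{cost}_N(X)<a\,\mathsf{cost}(X)$. Call a point $x$ *unsafe* if the tuples $(x_2,\dots,x_s)$ which form a bad list with $x$ have $\omega^{\otimes(s-1)}$-measure above $\varepsilon\Lambda^{1-s}$. By (H1) and Markov's inequality, each point is unsafe with probability at most $\delta/\Lambda$. By a union bound, Markov's inequality and (H2), the following therefore hold together with probability at least $1-2\delta$:

1. no centre $y_j$ is unsafe;
2. $\sum_{p\text{ unsafe}}e(p)\le\varepsilon^zE$;
3. $\sum_p\big(N(Tp-Ty(p))^z-b^ze(p)\big)_+\le(\varepsilon b)^zE$.

Fix such a $T$ and any clustering $\mathcal C$. In each cluster $C$, move $p$ to $y(p)$ if $p$ is unsafe or if $e(p)\le\varepsilon^zE/(k|C|)$. Call the resulting list $\tilde C$. The values $e(p)$ of the moved points sum to at most $2\varepsilon^zE$. So the two quantities in Eq. (2) are at most $2\varepsilon f(\mathcal C)^{1/z}$ and $3\varepsilon bf(\mathcal C)^{1/z}$. It remains to show that $\mathsf{cost}_N(\tilde C)\ge a(\lambda-\varepsilon)\mathsf{cost}(\tilde C)$.

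The uniform distribution on $\tilde C$ is bounded by $\Lambda\omega$. Indeed, an unmoved point has mass $1/|C|<\Lambda\omega(p)$, and a centre has mass at most $1\le\Lambda\omega(y_j)$. Moreover, no point of $\tilde C$ is unsafe. Hence a random sample $X$ of size $s$ from $\tilde C$ is bad with probability at most $\varepsilon$, even conditionally on any one of its entries.

We have $\mathsf{cost}(X)\le\sum_i\|x_i-y\|_2^z$, where $y$ is an optimal centre of $\tilde C$. Thus bad samples contribute at most $\varepsilon s\,\mathsf{cost}(\tilde C)/|C|$ to $\mathbb E\,\mathsf{cost}(X)$. By Lemma 4.1,

$$\frac{\mathsf{cost}_N(\tilde C)}{|C|}\ge\frac{\mathbb E\,\mathsf{cost}_N(X)}s\ge\frac as\,\mathbb E\big(\mathsf{cost}(X)\mathbf 1_{X\text{ not bad}}\big)\ge a(\lambda-\varepsilon)\frac{\mathsf{cost}(\tilde C)}{|C|}.\qquad\square$$

## 5 Approximation guarantees

### 5.1 The $\ell_1$ norm

Here $N=\sqrt{\pi/2}\,\|\cdot\|_1/d$, so that $\mathbb E\,N(Tv)=\|v\|_2$. The scaling does not affect the optimal clusterings of Eq. (1).

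**Lemma 5.1** *For a fixed list $X$, a fixed clustering $\mathcal C$ and $\varepsilon>0$, each of the following inequalities fails with probability at most $e^{-\varepsilon^2d/\pi}$:*

$$\mathsf{cost}_N(X)^{1/z}\ge(\kappa_m^{-1}-\varepsilon)\,\mathsf{cost}(X)^{1/z},\qquad f_N(\mathcal C)^{1/z}\le(1+1/d+\varepsilon)f(\mathcal C)^{1/z}.$$

*Proof* Let $c=c(T)$ be a measurably chosen optimal centre for $\mathsf{cost}_N(X)$. It is integrable, since $N(c)\le N(Tx)+\mathsf{cost}_N(X)^{1/z}$ for any $x\in X$. Write $T_h$ for the rows of $T$, and set

$$\varphi(g)=\frac1d\sum_{h\le d}\mathbb E\,(c_h\mid T_h=g).$$

Jensen's inequality gives $\mathbb E\,N(Tx-c)\ge F(x)$ for all $x$. By Jensen's inequality again, and Eq. (4),

$$\mathbb E\,\mathsf{cost}_N(X)^{1/z}\ge\Big(\sum_{x\in X}F(x)^z\Big)^{1/z}\ge\kappa_m^{-1}\mathsf{cost}(X)^{1/z}.$$

Translate $X$ so that 0 is an optimal Euclidean centre. Since $N((T-T')x)\le\sqrt{\pi/(2d)}\,\|T-T'\|_F\|x\|_2$, the map $T\mapsto\mathsf{cost}_N(X)^{1/z}$ has Lipschitz constant at most $\sqrt{\pi/(2d)}\,\mathsf{cost}(X)^{1/z}$. Gaussian concentration proves the first inequality.

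For the second, use the projections of the optimal Euclidean centres of $\mathcal C$. The $z$-th root of the resulting cost has Lipschitz constant at most $\sqrt{\pi/(2d)}f(\mathcal C)^{1/z}$. Its mean is at most $(1+1/d)f(\mathcal C)^{1/z}$, because $\mathbb E\,N(Tv)^2=1+(\pi/2-1)/d$ for unit $v$. Apply concentration again. □

**Theorem 5.2** *There is an absolute constant $C_0$ with the following property. Let $z\in\{1,2\}$, $\varepsilon,\delta\in(0,1/2)$ and $d\ge C_0\,\varepsilon^{z-5}\ln(k/(\varepsilon\delta))$. With probability at least $1-\delta$,*

$$f_N(\mathcal C^*)\le(1+\varepsilon)f(\mathcal C^*)\qquad\text{and}\qquad f_N(\mathcal C)\ge(1-\varepsilon)\kappa_m^{-z}f(\mathcal C)\ \text{ for all clusterings }\mathcal C.$$

*On this event, the clustering $\mathcal C$ of any $\beta$-approximate solution of Eq. (1) satisfies*

$$f(\mathcal C)\le\beta\,\frac{1+\varepsilon}{1-\varepsilon}\,\kappa_m^z\,f(\mathcal C^*),\qquad\text{where }\ \kappa_m^z\le\kappa^z\le(3/2)^{z/2}.$$

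*Proof* Let $\varepsilon'$ be a small absolute multiple of $\varepsilon$. Apply Prop. 4.2 with parameters $\varepsilon'$ and $\delta/3$, and with

$$s=\lceil(\varepsilon')^{z-3}\rceil,\qquad a=(\kappa_m^{-1}-\varepsilon')^z,\qquad b=2.$$

Then $\lambda\ge1-2\varepsilon'$. By Lemma 5.1, (H1) holds once $(\varepsilon')^2d/\pi\ge s\ln\Lambda+\ln(3/(\varepsilon'\delta))$. For unit $v$, concentration gives $\mathsf{Prob}(N(Tv)>1+t)\le e^{-t^2d/\pi}$, so the expectation in (H2) is $O(e^{-d/\pi})$. Both hypotheses therefore hold if $C_0$ is large enough.

We obtain $f_N(\mathcal C)^{1/z}\ge(\kappa_m^{-1}-O(\varepsilon'))f(\mathcal C)^{1/z}$ for all $\mathcal C$. Lemma 5.1 gives the bound for $\mathcal C^*$, with failure probability at most $\delta/3$. The last statement follows from $f_N(\mathcal C)\le\beta f_N(\mathcal C^*)$ and Thm. 3.7. □

The bound on $f_N(\mathcal C^*)$ only uses centres in the convex hull of $TP$. The guarantee therefore also holds with the particular variable ranges and "big M" constants of [9], computed from $TP$.

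Increasing $d$ does not remove the factor $\kappa^z$.

**Proposition 5.3** *Let $z\in\{1,2\}$ and $R>0$. If $R<\kappa^z$, there is a side-constrained instance on which, with probability tending to 1 as $d\to\infty$, every optimum of Eq. (1) has $f(\mathcal C)>R\,f(\mathcal C^*)$. If $R<(4/3)^{z/2}$, there is such an instance with $m=2$, $n=7$, $k=5$ and no side constraints.*

*Proof* As in Lemma 3.1, there are $\varphi$ and finitely many points $x_i$ such that $\max_i(\|x_i-y\|_2^z-R\,F(x_i)^z)$ has a positive minimum over $y$. By the optimality conditions, some convex combination of these functions also has a positive minimum. We may take its coefficients to be rational. Using them as multiplicities gives a list $X$ and a number $Q$ with

$$\sum_{x\in X}F(x)^z<Q<\mathsf{cost}(X)/R.$$

Add $|X|-1$ pairs of points whose costs sum to $Q$. Allow just two clusterings, each with $2|X|-1$ clusters: the first merges $X$, the second merges each pair, and all other points are singletons.

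Use the centre $(\varphi(T_h))_{h\le d}$ for $X$. By the law of large numbers, the first clustering has projected cost at most $\sum_xF(x)^z+o(1)$. Two points at distance $D$ cost $2^{1-z}D^z$ in any norm, so the second has projected cost $Q+o(1)$. Eq. (1) thus selects the first, whose true cost exceeds $RQ$.

For the second claim, take an equilateral triangle of unit side and two pairs of length $D$, far from one another, with $D^z$ slightly above $3/4$. Splitting a cluster increases neither cost, so it suffices to consider exactly five clusters. The candidates are as follows, where the first row uses the median centre from Prop. 3.2.

| Merged points | Limiting projected cost | Euclidean cost |
|---|---|---|
| the triangle | at most $3\cdot2^{-z}$ | $3^{1-z/2}$ |
| both pairs | $4D^z\,2^{-z}$ | $4D^z\,2^{-z}$ |
| one side and one pair | $2(1+D^z)\,2^{-z}$ | $2(1+D^z)\,2^{-z}$ |

The triangle is selected. The ratio of its Euclidean cost to that of the second row tends to $(4/3)^{z/2}$ as $D^z\downarrow3/4$. □

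**Remark 5.4** Order $\log k$ dimensions are necessary for any constant ratio, as in the Euclidean case [11]. Suppose $d=o(\ln k)$. For unit $v$ and $t\le1$ we have $(c_0t)^d\le\mathsf{Prob}(N(Tv)\le t)=O(t)$, with $c_0>0$ absolute. Set $t=k^{-1/(2d)}/c_0=o(1)$. Take $k+1$ points consisting of $\lfloor k/3\rfloor$ unit pairs in orthogonal directions, one pair of length $\sqrt t$, and singletons, all far apart. With probability tending to 1, some unit pair has projected length at most $t$ and the short pair does not. Eq. (1) then merges a unit pair and loses a factor $t^{-z/2}\to\infty$.

### 5.2 The $\ell_\infty$ norm

Here $N=\|\cdot\|_\infty$ and $z=2$. A typical unit vector has squared projected length about $2\ln d$. Among $k$ orthogonal unit vectors, however, the smallest is about $2\ln(d/\ln k)$. The solver can exploit this difference, and free centres gain it a further factor 2.

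**Theorem 5.5** *Let $k\ge2$ and $d$ vary so that $L=\ln(d/\ln k)\to\infty$, and fix $\eta>0$.*

*(i) With probability tending to 1, uniformly in $P$ and $\mathcal F$, every $\beta$-approximate solution of Eq. (1) satisfies*
$$f(\mathcal C)\le\beta\,(2+\eta)\,\frac{\ln d}L\,f(\mathcal C^*).$$

*(ii) If also $k\to\infty$, there are instances without side constraints on which, with probability tending to 1, every optimum of Eq. (1) satisfies*
$$f(\mathcal C)\ge(2-\eta)\,\frac{\ln d}L\,f(\mathcal C^*),\qquad f(\mathcal C^*)>0.$$

*Proof* Let $v$ be a unit vector and fix $\zeta\in(0,1)$. For large $L$, each coordinate of $Tv$ has square at least $2(1-\zeta)L$ with probability at least $e^{-(1-\zeta/2)L}$. Since $d=e^L\ln k$,

$$\mathsf{Prob}\big(N(Tv)^2<2(1-\zeta)L\big)\le\exp\big(-e^{\zeta L/2}\ln k\big).\tag{9}$$

Integrating the bound $\mathsf{Prob}(N(Tv)^2>t)\le de^{-t/2}$ gives

$$\mathbb E\,(N(Tv)^2-b^2)_+\le2de^{-b^2/2}.\tag{10}$$

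(i) Apply Prop. 4.2 with $s=2$, $\varepsilon=\delta=1/\ln d$, $a=2(1-\zeta)L$ and $b^2=4\ln d$. Eq. (10) gives (H2). The quantity

$$e^{\zeta L/2}\ln k=d^{\zeta/2}(\ln k)^{1-\zeta/2}$$

eventually exceeds any fixed multiple of $\ln k+\ln\ln d$, so Eq. (9) gives (H1). Since $\lambda=1/2$ and $\varepsilon b\to0$, all clusterings satisfy $f_N(\mathcal C)\ge(1-\zeta-o(1))Lf(\mathcal C)$ with probability tending to 1.

For $\mathcal C^*$, use the projected centroids. Eq. (10) with $b^2=2\ln d$ and Markov's inequality give $f_N(\mathcal C^*)\le(2\ln d+\sqrt{\ln d})f(\mathcal C^*)$ with probability at least $1-2/\sqrt{\ln d}$. Taking $\zeta$ small proves (i).

(ii) Fix a large integer $s$, and set

$$\zeta=\frac1{4s},\qquad D^2=\frac{(1+s^{-1/2})L}{2\ln d}.$$

The instance has $k+s-1$ points, arranged in the following groups:

- $\lfloor(k-s+1)/s\rfloor$ regular simplices with $s$ vertices and unit side, spanning mutually orthogonal directions;
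- $s-1$ pairs of length $D$;
- singletons, to reach the required number of points.

We place the groups so far apart that, with probability tending to 1, no optimum of Eq. (1) has a cluster meeting two groups. Merging every pair shows that $f(\mathcal C^*)\le(s-1)D^2/2$.

With probability tending to 1, three further events occur.

1. Every simplex edge has squared projected length at least $2(1-\zeta)L$. This follows from Eq. (9) and a union bound over at most $ks$ edges.
2. Every pair has squared projected length at least $2(1-\zeta)D^2\ln d$. This follows from the computation in Eq. (9) with $\ln d$ in place of $L$, since there are only $s-1$ pairs.
3. In some simplex, every edge has squared projected length at most $2(1+\zeta)L$. Indeed, the simplices are projected independently, and each has this property with probability at least $(1-s^2e^{-(1+\zeta)L})^d=k^{-o(1)}$.

The centre of the bounding box of a set is within half its $\ell_\infty$ diameter of every point. Merging the simplex in event 3 therefore has projected cost at most $s(1+\zeta)L/2$.

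Take an optimum $\mathcal C$ of Eq. (1). As before, we may assume that it has exactly $k$ clusters, so $\sum_C(|C|-1)=s-1$. Suppose that it merges $j$ of the pairs. By event 2, each has projected cost at least $(1-\zeta)(1+s^{-1/2})L/2$. By event 1 and the triangle inequality, a cluster of $c\ge2$ vertices of a simplex has projected cost at least $c(1-\zeta)L/2$. Optimality gives

$$(1-\zeta)(s-1+j/\sqrt s)\le(1+\zeta)s,$$

whence $j\le2\sqrt s$. Any $c$ vertices of a unit simplex have Euclidean cost $(c-1)/2$. Therefore

$$\frac{f(\mathcal C)}{f(\mathcal C^*)}\ge\frac{s-1-2\sqrt s}{(s-1)D^2}=\big(2-O(s^{-1/2})\big)\frac{\ln d}L .$$

Taking $s$ large proves (ii). □

## 6 Conclusion

A Gaussian projection does more than shrink the formulations of [9]: it also removes most of the error caused by the change of norm. Under arbitrary side constraints on the assignments, the $\ell_1$ formulation has ratio at most $3/2+\varepsilon$ with $O_\varepsilon(\log k)$ dimensions. For large $k$ and $d\gg\ln k$, the worst-case ratio of the $\ell_\infty$ formulation is at least $2-o(1)$, and it approaches 2 only when $d$ outgrows every power of $\ln k$.

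The limiting ratio for $\ell_1$ is exactly $\kappa^2$, but we have only located this number in $[4/3,3/2]$. We proved that $\kappa_2^2=4/3$, and we conjecture that the equilateral triangle is extremal in every dimension. By Thm. 5.2, this would improve the guarantee to $4/3+\varepsilon$.
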